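# NONPARAMETRIC ESTIMATION OF COMMON REGRESSORS FROM A SINGLE CROSS-SECTION

Claude

*Autonomous unpublished manuscript*

Suppose that $N$ centered regression curves on $[0,1]^d$ lie in an unknown finite-dimensional space $V$ of continuous functions without a common zero. Each curve is observed only once, at a design point independent of the curve and with a symmetric error. The covariance function is then in general not identified, even if $V$ and the error law are known. We determine what can still be learned about $V$. All moments are assumed to exist, and the unknown law of the coefficients has to satisfy a generic condition on its odd cumulants, which excludes symmetric laws and product laws. Over this class of laws, and for every $V$, the data determine a finite-dimensional space $\widetilde V\supset V$ and nothing finer. One has $\widetilde V=V$ for generic spaces, and for polynomials, trigonometric polynomials and splines in an unknown transformation of the design variable. For such spaces and generic laws, given a bound on the dimension and conditional moments of Hölder smoothness $\nu$, two eigenanalyses estimate the dimension consistently and $V$ at the rate $N^{-\nu/(2\nu+d)}$. Neither known coefficients nor any fixed number of points per curve would improve this rate.

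*AMS 2020 subject classifications.* 62G05, 62R10, 62R01.

*Keywords and phrases.* Curve estimation, random coefficients, identification, cumulants, minimax rates.

**1. Introduction.** Kneip (1994) showed that a family of similar curves can supply its own parametric model. If $N$ curves, each measured at $n$ points, are linear combinations of a few unknown functions, then the number of these functions and their span can be estimated. For strong components his error bound (4.4) depends only on the product $Nn$. This suggests that many curves can compensate for few points per curve.

The extreme case $n=1$ occurs in the very data he analyzed. An expenditure survey records each household once, and his Engel curves are averages over households. Can one also find a model for the curves of the individual households?

We consider observations

$$Y_j=m_j(X_j)+\epsilon_j,\qquad j=1,\dots,N, \tag{1.1}$$

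with random design points $X_j\in J=[0,1]^d$ and curves

$$m_j=g_0+\sum_{r=1}^{L}\theta_{jr}\,g_r. \tag{1.2}$$

Here $g_0$ is the mean curve. The dimension $L$, the basis $g=(g_1,\dots,g_L)^\top$, the law $\Pi$ of the coefficient vectors $\theta_j$ and the error law are all unknown. The object of interest is $V=\operatorname{span}\{g_1,\dots,g_L\}$. Three facts seem to put it out of reach.

1. No individual curve can be smoothed, and no curve provides a pair of measurements.
2. The covariance function need not be identified even if $g$ and the error law are known. This happens for every polynomial model of degree at least 2, so that $V$ cannot be obtained from estimated principal components.
3. For normal coefficients and errors the data contain only a mean function and a variance function. These are compatible with $L=1$.

We show that, under the conditions of Section 2.1, these obstacles can be overcome for a generic class of laws $\Pi$, called *regular*. Let $V^k$ be the span of all products of $k$ elements of $V$, and let $\widetilde V$ be the set of continuous functions $f$ with $fV^k\subset V^{k+1}$ for some $k$.

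Two spaces can generate the same data under regular laws *if and only if* they have the same $\widetilde V$ (Theorem 1). This space is always finite-dimensional, and it equals $V$ both for generic bases and for the classical ones. In these cases, given smoothness and a bound on $L$, an explicit procedure recovers $L$ and estimates $V$ at the minimax rate for generic $\Pi$ (Theorems 2 and 3). The pooled rate thus persists down to $n=1$. All results concern fixed dimensions, and the constants may be very large.

Work on sparse functional data relies on products of two measurements from the same curve; see Yao, Müller and Wang (2005), Hall, Müller and Wang (2006) and the recent minimax theory of Yan and Yao (2026). Descary and Panaretos (2019) recover an analytic covariance of finite rank from a band around the diagonal. In (1.1) only the diagonal is left.

With known $g$, (1.1) is a random coefficient regression [Beran and Hall (1992); Hoderlein, Klemelä and Mammen (2010)]. Gaillac and Gautier (2021) show that moment-determinate coefficient laws are then identified exactly when the regressors satisfy no polynomial equation. Lewbel and Pendakur (2017) admit unknown functions, with independent coefficients attached to separate regressors.

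The closest precedent is tomography with unknown angles [Goncharov (1988); Basu and Bresler (2000); Lamberg and Ylinen (2007)], whose planar version corresponds to $L=2$ and $|g|\equiv1$. From it we take the idea that moments of projections are forms in the unknown direction, and that their algebraic relations are informative for generic objects. Identification through nonnormality is older still [Reiersøl (1950); see also Comon (1994)]. In our problem the dimension and the length of $g$ are unknown, and $g$ may be confined to an arbitrary unknown algebraic variety. The "object" $\Pi$ then cannot in general be reconstructed, and $V$ has to be found without it. The construction of $\widetilde V$ is the analogue for function spaces of a closure operation on ideals due to Ratliff and Rush (1978).

Section 2 introduces the assumptions and Section 3 the procedure. Section 4 states the main theorems. Section 5 treats identification under weaker conditions, and Section 6 returns to Engel curves. Proofs are collected in the Appendix.

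**2. Basic settings.** We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(J)$ and for operator norms. A *form* is a homogeneous polynomial.

2.1. *The error term.*

ASSUMPTION 1.

(a) The triples $(X_j,\theta_j,\epsilon_j)$ are i.i.d., $\theta_j$ is independent of $(X_j,\epsilon_j)$, and $X_j$ has a positive density on $J$.

(b) The law $\Pi$ has mean zero and moments of all orders. Given $X_j=x$, the error is symmetric about zero and has moments of all orders.

(c) The functions $g_0,\dots,g_L$ are continuous, and $g_1,\dots,g_L$ are linearly independent and have no common zero.

The error law may depend on $x$ in an unknown way. Let $\kappa_s(x)$ be the $s$th cumulant of $Y_j$ given $X_j=x$, and let $K_s(u)$ be the $s$th cumulant of $u^\top\theta_j$. Then $K_s$ is a form of degree $s$ in $L$ variables. Since the odd cumulants of the error vanish,

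$$\kappa_s(x)=K_s(g(x)),\qquad s=3,5,7,\dots. \tag{2.1}$$

2.2. *The coefficients.* Let $\mathcal F_m$ be the space of real forms of degree $m$ in $L$ variables. Given a finite set $S$ of odd integers $\ge3$, let $\mathcal A_m\subset\mathcal F_m$ be the span of the products $K_{s_1}\cdots K_{s_i}$ with $s_1,\dots,s_i\in S$ and *weight* $s_1+\dots+s_i=m$. For $k\ge1$ we call $\Pi$ *$(S,k)$-regular* if

$$\mathcal A_k=\mathcal F_k\quad\text{and}\quad\mathcal A_{k+1}=\mathcal F_{k+1}. \tag{2.2}$$

We call $\Pi$ *regular* if this holds for some $S$ and $k$. The property does not depend on the choice of basis in $V$. Every $m\ge k^2$ is a sum of terms $k$ and $k+1$, so (2.2) implies $\mathcal A_m=\mathcal F_m$ for all such $m$.

PROPOSITION 1. (i) *Condition* (2.2) *holds for some $k$ if and only if $K=(K_s)_{s\in S}$ is injective on $\mathbb C^L$ and has an injective derivative at every $u\in\mathbb C^L\setminus\{0\}$.*

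(ii) *Let $S$ contain $2L+1$ consecutive odd integers. There is a $k_0=k_0(L,S)$ such that, for each $k\ge k_0$, the tuples $(K_s)_{s\in S}$ violating* (2.2) *form a proper algebraic subset of $\prod_{s\in S}\mathcal F_s$.*

Regularity therefore means that different complex linear combinations of the coefficients have different odd cumulants, also infinitesimally. It holds whenever the cumulants up to order $4L+3$ avoid a closed null set. It forces $\operatorname{cov}(\theta_j)$ to be nonsingular, so that $L$ is the true dimension. Symmetric laws are not regular. Neither are laws with $L\ge2$ independent components, to which we return in Section 5.

2.3. *Saturation.* We have $V^m=\{P(g):P\in\mathcal F_m\}$. Define

$$V_k=\{f\in C(J): fV^k\subset V^{k+1}\},\qquad \widetilde V=\bigcup_{k\ge1}V_k. \tag{2.3}$$

Then $V\subset V_1\subset V_2\subset\cdots$. We call $\widetilde V$ the *saturation* of $V$, and we call $V$ *saturated* if $\widetilde V=V$.

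PROPOSITION 2. *For spaces satisfying Assumption* 1(c) *the following hold.*

(i) *$\widetilde V$ is finite-dimensional, and $\widetilde V^m=V^m$ for all large $m$. Two spaces have the same saturation if and only if their $m$th powers agree for all large $m$.*

(ii) *$V$ is saturated if no nonzero form vanishes on $g(J)$. This condition holds for a residual set of $g$, in $C(J)^L$ and in every Hölder space.*

(iii) *Let $w,T\in C(J)$, with $w$ nowhere zero and $T$ nonconstant, and let $p\ge1$. Then $V=\{w\cdot P(T)\}$ is saturated if $P$ ranges over the polynomials of degree at most $p$, the trigonometric polynomials of degree at most $p$, or the splines of degree $p$ with given simple knots.*

**3. The estimation procedure.** In this section $\Pi$ is $(S,k)$-regular for given $S$ and $k$.

3.1. *A first approach.* Let $L=1$, and suppose that the third and fifth cumulants of $\Pi$ are nonzero. By (2.1), $\kappa_3^2/\kappa_5$ is a multiple of $g_1$. For $L>1$ a single ratio of this kind will usually not lie in $V$. We therefore use all products of two consecutive weights together.

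3.2. *A linear equation.* Let $a(x)\in\mathbb R^{n_a}$ and $b(x)\in\mathbb R^{n_b}$ list the products of the $\kappa_s(x)$, $s\in S$, of weights $k$ and $k+1$, respectively. By (2.1) and (2.2) their components span $V^k$ and $V^{k+1}$. In particular, $a$ has no zero. A function $f$ belongs to $V_k$ exactly when $fa=Hb$ for some constant $n_a\times n_b$ matrix $H$. Define linear operators on such matrices by

$$GH=\frac{a^\top Hb}{|a|^2},\qquad DH=Hb-(GH)\,a, \tag{3.1}$$

with values in $L^2(J)$ and $L^2(J)^{n_a}$. The preceding observation says that

$$V_k=G(\ker D). \tag{3.2}$$

The right-hand side involves only conditional cumulants of the observations.

3.3. *Dimensionality and basis functions.* Let $\nu>0$ be the assumed degree of smoothness. Put $\bar s=\max S$ and $\rho_N=N^{-\nu/(2\nu+d)}$, and choose $1\le\beta_N\le\log N$.

1. Divide $J$ into $h=\lceil N^{1/(2\nu+d)}\rceil^d$ equal cubes. For $s=1,\dots,\bar s$ estimate $\mu_s(x)=E(Y_j^s\mid X_j=x)$ on each cube by a least squares polynomial of degree at most $\nu$. Convert the moments $\widehat\mu_s$ into cumulants $\widehat\kappa_s$, and insert these into (3.1) to obtain $\widehat G$ and $\widehat D$. Undefined quantities are set to zero.
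2. Diagonalize the quadratic form $H\mapsto\|\widehat DH\|^2$. Let $H_1,\dots,H_M$ be orthonormal eigenvectors for the eigenvalues not exceeding $\beta_N^{-2}$, and set $\widehat f_i=\widehat GH_i$.
3. Let $\widehat L$ be the number of eigenvalues of $\sum_i\widehat f_i\otimes\widehat f_i$ exceeding $\beta_N^2\rho_N^2$. Let $\widehat g_1,\dots,\widehat g_{\widehat L}$ be corresponding orthonormal eigenfunctions, and let $\widehat V$ be their span.

Step 3 is the eigenanalysis of Kneip (1994), with the constructed curves $\widehat f_i$ in place of smoothed individual curves.

REMARK 1. Given a bound $L\le\bar L$, one may take $S=\{3,5,\dots,4\bar L+3\}$ and any $k$ for which some tuple of forms in $\bar L$ variables satisfies (2.2). Such a $k$ exists by Proposition 1 and is found by rank computations that do not involve the data. Setting variables to zero shows that (2.2) then holds generically for every $L\le\bar L$.

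**4. Theoretical results.**

4.1. *Identification.* Two models of the form (1.1)–(1.2) are *equivalent* if they give the same law of $(Y_j,X_j)$. Quantities belonging to the second model carry a star.

THEOREM 1. *Let $V$ and $V^*$ have bases satisfying Assumption* 1(c). *The following statements are equivalent:*

(i) *$V$ and $V^*$ are the spaces of two equivalent models which satisfy Assumption* 1 *and have regular coefficient laws;*

(ii) *$V$ and $V^*$ have the same saturation.*

*In* (i) *the errors can be taken to be normal, with variances depending on $x$.*

Among regular models, $\widetilde V$ thus contains every space compatible with the data. No function of $V$ is identified over this class unless it is a function of $\widetilde V$. For generic bases one can also exclude competitors which are not regular.

COROLLARY 1. *Consider two equivalent models satisfying Assumption* 1. *Suppose that $\Pi$ is regular and that no nonzero form vanishes on $g(J)$. Then $L^*\ge L$, and $L^*=L$ implies $V^*=V$.*

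4.2. *Dimensionality and basis functions.* For a constant $B$ let $\mathcal M$ be the class of models satisfying Assumption 1 and the following conditions.

ASSUMPTION 2.

(a) The design density lies between $1/B$ and $B$. The functions $\mu_1,\dots,\mu_{\bar s}$ have Hölder norm of order $\nu$ at most $B$, and $E(|Y_j|^{2q\bar s}\mid X_j)\le B$ for $q=4+2d/\nu$.

(b) For some orthonormal basis $g$ of $V$, we have $|g(x)|\ge1/B$ on $J$, and the coefficients of the $K_s$, $s\in S$, are bounded by $B$. Moreover, every monomial of degree $k$ or $k+1$ is a linear combination of products of these $K_s$, with coefficients bounded by $B$.

Part (b) only quantifies (2.2) and Assumption 1(c). It places no algebraic restriction on the basis. Let $\mathcal M_\gamma$ be the subclass in which the nonzero singular values of $D$, and of the restriction of $G$ to $\ker D$, are at least $\gamma$. These operators have finite rank, so each model in $\mathcal M$ belongs to some $\mathcal M_\gamma$ with $\gamma>0$.

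We measure errors by

$$\Delta(V,W)=\sup\{\operatorname{dist}(f,W): f\in V,\ \|f\|=1\}.$$

For spaces of equal dimension this is the norm of the difference of the orthogonal projections.

THEOREM 2. (i) *We have $\widehat L\le n_an_b$, and for a constant $C$*

$$\sup_{\mathcal M}E\,\Delta(V,\widehat V)^2\le C\beta_N^2\rho_N^2.$$

(ii) *Let $\beta_N\to\infty$ and $\gamma>0$. There is a constant $C$ such that, for all large $N$ and all models in $\mathcal M_\gamma$,*

$$P(\widehat L\ne\dim V_k)\le C\beta_N^{-2},\qquad E\,\Delta(V_k,\widehat V)^2\le C\rho_N^2.$$

*If $V$ is saturated, then $V_k=V$ and $\dim V_k=L$.*

With $\beta_N=1$, part (i) yields a model of bounded dimension which approximates $V$ at the rate $\rho_N$, uniformly over saturated and unsaturated spaces alike. Part (ii) removes the superfluous dimensions.

REMARK 2. Theorem 2 also holds for deterministic coefficients, as in Kneip (1994). Then $\Pi$ is the empirical law of $\theta_1,\dots,\theta_N$, and the conditional moments are averaged over $j$.

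The rate cannot be improved near any smooth regular model. We normalize the Hölder norm so that it dominates the supremum norm.

THEOREM 3. *Let $\Pi$ be $(S,k)$-regular, and let $g$ satisfy Assumption* 1(c) *and have Hölder smoothness $\nu$. Take $g_0=0$, a uniform design and standard normal errors. Let $\mathcal W$ be the set of functions $w$ such that $w-1$ has Hölder norm at most $1/2$.*

*The models with bases $wg$, $w\in\mathcal W$, belong to $\mathcal M_\gamma$ for suitable $B$ and $\gamma$. For all fixed $n$ and $\bar L$ there is a $c>0$ such that, for large $N$, every estimator $\widehat W$ with $\dim\widehat W\le\bar L$ satisfies*

$$\sup_{w\in\mathcal W}E\,\Delta(wV,\widehat W)^2\ge c\rho_N^2,$$

*even if it uses the $\theta_j$ and $n$ observations of each curve, with independent design points and errors.*

4.3. *Covariances.* Recovering $V$ and recovering the covariance function are different problems.

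PROPOSITION 3. *Consider a model in $\mathcal M$ with $V_k=V$ and known error variance $\sigma^2(x)$, and let $\beta_N\to\infty$.*

(i) *Suppose that the products $g_rg_s$, $r\le s$, are linearly independent. Let $\widehat\Sigma$ minimize $\|\widehat\kappa_2-\sigma^2-\widehat g^\top\Sigma\widehat g\|$ over symmetric $\Sigma$. Then $\widehat g(x)^\top\widehat\Sigma\widehat g(y)$ estimates $\operatorname{cov}(m_j(x),m_j(y))$ with error $O_P(\rho_N)$ in $L^2(J^2)$.*

(ii) *If these products are linearly dependent, there are two $(S,k)$-regular laws with different covariance matrices which, with the given basis and errors, yield equivalent models.*

**5. Relaxing the assumptions.** Finite-dimensional identification needs neither symmetric errors nor the derivative condition of Proposition 1. Call a model *admissible* if $(K_3,K_5,\dots)$ is injective on $\mathbb C^L$ and Assumption 1 holds with symmetry replaced by the following requirement: the errors have mean zero, and their odd cumulants do not depend on $x$. This allows identically distributed errors of any shape.

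For example, let the components of $\theta_j$ be independent centered gamma variables with unit scale and rationally independent shapes $\alpha_r$. Then $K_s(u)=(s-1)!\sum_r\alpha_ru_r^s$. These values determine the measure $\sum_r\alpha_r(\delta_{u_r}-\delta_{-u_r})$, and hence $u$.

THEOREM 4. (i) *The spaces of all admissible models equivalent to a given admissible model lie in one finite-dimensional space. They lie in $U=V+\mathbb R$ if no nonzero polynomial vanishes on $g(J)$. The same is true if $U$ consists of the polynomials, or the trigonometric polynomials, of degree at most $p$ in a nonconstant $T\in C(J)$.*

(ii) *The first assertion fails if $\mathbb C^L$ is replaced by $\mathbb R^L$ in the definition of admissibility. It fails even for $L=2$, normal errors and cumulant maps whose derivative is injective at every real $u\ne0$.*

Part (ii) shows that the use of complex linear combinations is essential. We do not claim a rate of convergence for admissible models in general.

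**6. An illustration: Engel curves.** Kneip (1994) arrived at polynomials of degree 4 in $T$, the logarithm of total expenditure. Suppose that the centered curves of the individual households span this space $V$, that total expenditure is exogenous, and that Assumptions 1 and 2 hold.

By Proposition 2 and Theorem 2, a single survey then reveals the dimension 5 and the space $V$ as $N\to\infty$. Neither the logarithm nor the polynomial structure has to be known. The principal components remain unidentified: the covariance matrix has 15 entries, while $\dim V^2=9$.

The example also shows why Theorem 1 involves the saturation. The space $V^*=\operatorname{span}\{1,T,T^3,T^4\}$ has the same square as $V$, and hence the same higher powers. For suitable regular laws a cross-section cannot distinguish this four-dimensional model from the five-dimensional one. The procedure estimates the larger space, which contains the curves in both cases.

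## APPENDIX

We use three standard facts from commutative algebra [see Eisenbud (1995)].

(F1) If a family of forms has no common zero in $\mathbb C^L\setminus\{0\}$, then $\mathbb C[u]$ is a finite module over the algebra they generate.

(F2) Let $R$ be a reduced, finitely generated algebra over a field. Its integral closure $\overline R$ in its total ring of fractions is a finite $R$-module.

(F3) Let $R\subset R'$ be reduced, finitely generated $\mathbb C$-algebras, with $R'$ finite over $R$. Every homomorphism $R\to\mathbb C$ extends to $R'$. If the extension is always unique, the two rings have the same total ring of fractions.

The last statement holds because a finite bijective morphism matches irreducible components and, in characteristic zero, has degree one on each.

For a space $W\subset C(J)$ put $R(W)=\bigoplus_{m\ge0}W^mt^m\subset C(J)[t]$, where $t$ is an indeterminate and $W^0=\mathbb R$. This graded ring is reduced. It is finitely generated if $\dim W<\infty$.

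PROOF OF PROPOSITION 1. (i) Suppose that (2.2) holds. If $K(u)=K(v)$, then $\ell(u)^m=\ell(v)^m$ for $m=k,k+1$ and every complex linear form $\ell$. Hence $u=v$. If $dK(u)\xi=0$, then $\ell(u)^{k}\ell(\xi)=0$ for every $\ell$, so that $u=0$ or $\xi=0$.

Conversely, let $\mathcal R=\mathbb C[u]$ and $\mathcal A=\mathbb C[K]$. By injectivity and (F1), $\mathcal E=\mathcal R/\mathcal A$ is a finite graded $\mathcal A$-module. By (F3), each maximal ideal $\mathfrak m$ of $\mathcal A$ consists of the elements vanishing at some point $v$.

Let $v\ne0$. The ideal $\mathfrak m\mathcal R$ is generated by the polynomials $K_s-K_s(v)$. Their only common zero is $v$, and their gradients at $v$ span $\mathbb C^L$. Thus $\mathfrak m\mathcal R$ is the maximal ideal of $v$, and $\mathcal R=\mathbb C+\mathfrak m\mathcal R$. It follows that $\mathcal E=\mathfrak m\mathcal E$, and Nakayama's lemma gives $\mathcal E_{\mathfrak m}=0$.

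Hence $\mathcal E$ is supported at no more than one maximal ideal and is finite-dimensional. Its graded pieces of large degree vanish. Taking real parts gives $\mathcal A_m=\mathcal F_m$ for all large $m$.

(ii) We may assume that $S$ consists of exactly $2L+1$ consecutive odd integers. We count dimensions in the space of complex tuples, as in Whitney's embedding theorem. The conditions in (i) can fail in three ways.

First, $K(u)=K(v)$ for some linearly independent $u,v$. For fixed $u,v$ this imposes a nontrivial linear condition on each $K_s$. There are $2L+1$ conditions and only $2L$ parameters, so the tuples concerned lie in a proper algebraic subset.

Second, $dK(u)\xi=0$ for some nonzero $u,\xi$. The same count applies.

Third, $K(\zeta u)=K(u)$ for some $u\neq0$ and $\zeta\ne1$. Consecutive odd integers are coprime, so $\zeta^s\ne1$ for at least $L$ elements $s\in S$. The corresponding forms vanish at $u$. These are $L$ conditions, while the direction of $u$ has $L-1$ parameters.

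A proper algebraic subset cannot contain all real tuples. By (i), some real tuple therefore satisfies (2.2) for all $k\ge k_0$. For each such $k$ the failure of (2.2) is an algebraic condition, given by the vanishing of minors, and it does not hold at this tuple. □

PROOF OF PROPOSITION 2. (i) Put $R=R(V)$. The element $z=|g|^2t^2\in R$ is a unit of $C(J)[t,t^{-1}]$. Hence $R[1/z]$ is a subring of the total ring of fractions of $R$.

Let $f\in V_k$. Then $ftz^k\in R$, so that $ft\in R[1/z]$. Multiplication by $ft$ preserves the finitely generated ideal $\bigoplus_{m\ge k}V^mt^m$, which contains $z^k$. By the Cayley–Hamilton theorem, $ft$ is integral over $R$.

Thus $R(\widetilde V)\subset\overline R$, and by (F2), $R(\widetilde V)$ is a finite graded $R$-module. Its piece of degree one is finite-dimensional. In particular, $\widetilde V=V_k$ for some $k$, and induction gives $\widetilde V^iV^k\subset V^{i+k}$ for all $i$. If the module is generated in degrees at most $e$, then for $m\ge e+k$

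$$\widetilde V^m=\sum_{i\le e}\widetilde V^iV^{m-i}\subset V^m.$$

The saturation therefore determines the high powers. By (2.3), the high powers determine the saturation.

(ii) For $f\in V_k$ write $fg_r^k=P_r(g)$ with $P_r\in\mathcal F_{k+1}$. The forms $u_s^kP_r-u_r^kP_s$ vanish on $g(J)$, and hence are zero. It follows that $P_r=u_r^k\ell$ for a single linear form $\ell$. Since $g$ has no zero, $f=\ell(g)$.

For each $m$, the Gram determinant of the monomials of degree $m$ in $g$ is a continuous polynomial function of $g$. It is nonzero for $g_r(x)=\exp(\lambda_rx_1)$ with rationally independent $\lambda_r$. Its zero set is therefore closed and nowhere dense.

(iii) The saturation of $wV$ is $w\widetilde V$, so let $w=1$. Take $f\in V_k$. Since $1\in V^k$, we have $f\in V^{k+1}$. Thus $f=P(T)$, where $P$ is a polynomial, a trigonometric polynomial or a $C^{p-1}$ piecewise polynomial on the interval $T(J)$. Multiply by $T^{pk}\in V^k$, or by $\cos(pkT)$ in the trigonometric case. The product lies in $V^{k+1}$ and has degree at most $p(k+1)$ on each piece. Hence $P$ has degree at most $p$ on each piece. □

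The next lemma turns identities between forms into equivalent models.

LEMMA 1. *Let $P=\sum_{s\in S}P_s$ with $P_s\in\mathcal F_s$, and let $F$ be a positive definite form of even degree greater than $\max S$. For all small $\eta>0$ there is a centered law on $\mathbb R^L$ with moment generating function*

$$e^{|u|^2/2}\{1+\eta F(u)+\eta^2P(u)\}. \tag{A.1}$$

*The odd part of its cumulant generating function is $\operatorname{artanh}\{\eta^2P/(1+\eta F)\}$. If $(P_s)_{s\in S}$ satisfies* (2.2), *the law is regular for all small $\eta$.*

PROOF. Let $\varphi$ be the standard normal density. Integration by parts shows that $\{1+\eta F(-\partial)+\eta^2P(-\partial)\}\varphi$ has Laplace transform (A.1). This function equals $(1+\eta Q_\eta)\varphi$. The polynomial $Q_\eta$ has leading form $F$, and its coefficients are bounded for $\eta\le1$. Hence $Q_\eta$ is bounded below uniformly in $\eta$, and we obtain a positive density for small $\eta$.

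The formula for the odd part follows because $F$ is even and $P$ is odd. It shows that $K_s/(s!\,\eta^2)\to P_s$ as $\eta\to0$. Condition (2.2) is open and unaffected by rescaling the forms. □

PROOF OF THEOREM 1. Assume (i). The two models have the same $\kappa_s$, $s=3,5,\dots$, almost everywhere, and by (2.1) and continuity everywhere. For large $m$, regularity shows that both $V^m$ and $(V^*)^m$ equal the span of the products of weight $m$ of these functions. Proposition 2(i) gives (ii).

Assume (ii). There is an $m_0\ge3$ with $V^m=(V^*)^m$ for all $m\ge m_0$. Let $S$ consist of $2\max(L,L^*)+1$ consecutive odd integers, all at least $m_0$. Consider the linear space of tuples of pairs of forms $(P_s,P_s^*)_{s\in S}$, of degrees $s$, with

$$P_s(g)=P_s^*(g^*),\qquad s\in S.$$

It projects *onto* the space of all tuples $(P_s)$, and onto the space of all tuples $(P_s^*)$. By Proposition 1(ii) it contains an element for which both tuples satisfy (2.2). Fix such an element.

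Next take $m>\max S$ and a basis $e_1,\dots,e_r$ of $V^m=(V^*)^m$. Choose $E_i\in\mathcal F_m$ with $E_i(g)=e_i$. Complete these to a basis of $\mathcal F_m$ by forms vanishing on $g(J)$, and let $F$ be the sum of the squares of all members of this basis. They have no common zero except the origin, so $F$ is positive definite. Moreover, $F(g)=\sum e_i^2$. The same construction gives a positive definite $F^*$ with $F^*(g^*)=F(g)$.

Apply Lemma 1 to $(F,P)$ and $(F^*,P^*)$ with the same small $\eta$. This gives regular laws $\Pi$ and $\Pi^*$. Take zero mean curves, a uniform design and normal errors with variances $C-|g(x)|^2$ and $C-|g^*(x)|^2$, for a large $C$. In the first model

$$E(e^{\tau Y_j}\mid X_j=x)=e^{C\tau^2/2}\{1+\eta F(\tau g(x))+\eta^2P(\tau g(x))\}. \tag{A.2}$$

By construction the second model gives the same function. □

PROOF OF COROLLARY 1. For large $m$, the products of weight $m$ of the $\kappa_s$ span $V^m$ and lie in $(V^*)^m$. Hence

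$$\binom{L+m-1}{m}=\dim V^m\le\dim (V^*)^m\le\binom{L^*+m-1}{m}.$$

Thus $L^*\ge L$. Equality forces $(V^*)^m=V^m$ for large $m$. Proposition 2 then gives $V^*\subset\widetilde V=V$. □

From now on $c$ and $C$ denote positive constants which are uniform over the class under consideration.

LEMMA 2. *Put $\delta=\max_{s\le\bar s}\|\widehat\mu_s-\mu_s\|$. For each model in $\mathcal M$ there is an event $\Omega$ with $P(\Omega^c)\le C/N$ and $E(\delta^21_\Omega)\le C\rho_N^2$, on which*

$$\max_{s\le\bar s}\sup_x|\widehat\mu_s(x)-\mu_s(x)|\le C\rho_N^{1/2}.$$

PROOF. Fix a cube. Let $\psi$ be the vector of monomials of degree at most $\nu$ in coordinates rescaled to the unit cube, extended by zero. The matrix $(h/N)\sum_j\psi(X_j)\psi(X_j)^\top$ has expectation between $cI$ and $CI$. By Bernstein's inequality it lies between $cI/2$ and $2CI$ for all cubes, except with probability $Che^{-cN/h}$. In that case each cube contains at most $CN/h$ design points.

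On a cube, $\mu_s$ differs from a Taylor polynomial by at most $C\rho_N$. The normal equations therefore give

$$|\widehat\mu_s-\mu_s|\le C(\rho_N+|Z|),\qquad Z=\frac hN\sum_j\psi(X_j)\{Y_j^s-\mu_s(X_j)\}.$$

We have $EZ=0$ and $E|Z|^2\le Ch/N\le C\rho_N^2$. Rosenthal's (1970) inequality yields

$$E|Z|^{2q}\le C\{(h/N)^q+(h/N)^{2q-1}\}\le C\rho_N^{2q}.$$

Since $\rho_N^q=N^{-2}$, the probability that $|Z|>\rho_N^{1/2}$ for some cube and some $s$ is at most $Ch\rho_N^q\le C/N$. The assertions follow.

For deterministic coefficients the summands of $Z$ are still independent, their means add up to zero, and the sums of their absolute moments obey the same bounds. This justifies Remark 2. □

PROOF OF THEOREM 2. The bound $\widehat L\le n_an_b$ holds by construction. Since $\Delta\le1$ and $1/N\le\rho_N^2$, it suffices to argue on $\Omega$ and for large $N$.

By Assumption 2, $a$ and $b$ are bounded and $|g|^k\le C|a|$, so that $|a|\ge c$. The coefficients in (3.1) are therefore Lipschitz functions of the moments in a fixed neighborhood of their true values. Lemma 2 gives

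$$\|\widehat G-G\|+\|\widehat D-D\|\le C\delta,\qquad \sup_x|\widehat GH(x)|\le C|H|. \tag{A.3}$$

Let $Q$, $\widehat Q$ and $\widehat P$ be the orthogonal projections onto $\ker D$, $\operatorname{span}\{H_1,\dots,H_M\}$ and $\widehat V$. The eigenvalues in step 3 are the squared singular values of $\widehat G\widehat Q$. Hence

$$\|(I-\widehat P)\widehat G\widehat Q\|\le\beta_N\rho_N. \tag{A.4}$$

(i) Let $f=\ell(g)\in V$ with $\|f\|=1$. By Assumption 2(b), multiplying a product of weight $k$ by $\ell$ gives a combination of products of weight $k+1$ with bounded coefficients. Thus $fa=Hb$ for some $H$ with $|H|\le C$, and we have $DH=0$ and $GH=f$. Step 2 and (A.3) imply

$$|H-\widehat QH|\le\beta_N\|\widehat DH\|\le C\beta_N\delta.$$

Consequently $\|f-\widehat G\widehat QH\|\le C\beta_N\delta$. Together with (A.4) this gives $\Delta(V,\widehat V)\le C\beta_N(\delta+\rho_N)$. Now apply Lemma 2.

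(ii) By (A.3) and Weyl's inequality, $\widehat D$ has $\dim\ker D$ singular values at most $C\delta$, and the others are at least $\gamma/2$. On $\Omega$ we have $C\delta<1/\beta_N<\gamma/2$ for large $N$. Hence $\widehat Q$ and $Q$ have equal rank. For $H\in\ker D$,

$$|H-\widehat QH|\le(2/\gamma)\|\widehat DH\|\le C\delta|H|.$$

Equality of the ranks then gives $\|\widehat Q-Q\|\le C\delta$, and so

$$\|\widehat G\widehat Q-GQ\|\le C\delta. \tag{A.5}$$

By (3.2), $GQ$ has range $V_k$. Therefore $\widehat G\widehat Q$ has $\dim V_k$ singular values at least $\gamma/2>\beta_N\rho_N$, and its other singular values are at most $C\delta$. It follows that $\widehat L=\dim V_k$ unless $C\delta>\beta_N\rho_N$. Markov's inequality proves the first bound.

Whether or not this happens, every singular value discarded in step 3 is at most $C\delta$. Each unit vector of $V_k$ equals $GQH$ for some $|H|\le1/\gamma$. By (A.5), $\Delta(V_k,\widehat V)\le C\delta$, which proves the second bound. □

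PROOF OF THEOREM 3. For $w\in\mathcal W$ we have $1/2\le w\le3/2$. The moments $\mu_s$ are fixed polynomials in $wg$. The basis $wg$ is orthonormalized by a matrix which is bounded together with its inverse. Hence Assumption 2 holds with a common $B$. Passing from $g$ to $wg$ replaces $G$ by $wG$ and $D$ by $w^{k+1}D$. The kernels are unchanged and the singular values change by bounded factors. This gives a common $\gamma$.

For the lower bound we use a hypercube prior in the manner of Assouad (1983). Let $\phi_1,\dots,\phi_h$ be rescaled copies of one smooth bump of height 1, supported inside the cubes of step 1. Put

$$w=1+\eta\rho_N\sum_{i=1}^h\omega_i\phi_i,$$

with independent uniform signs $\omega_i$. For small fixed $\eta>0$ we have $w\in\mathcal W$.

Include the $\theta_j$ in the data. The likelihood then factorizes over the cubes, so the $\omega_i$ are independent a posteriori. The Kullback–Leibler divergence between two laws differing in one sign is at most $Cn\eta^2N\rho_N^2/h\le Cn\eta^2$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. The posterior variance $v_i$ of $\omega_i$ is at least twice the smaller of its two posterior probabilities. Hence $Ev_i\ge1/2$.

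The posterior covariance operator of $wg_1$ is

$$\Gamma=\eta^2\rho_N^2\sum_iv_i\,(\phi_ig_1)\otimes(\phi_ig_1).$$

The supports are disjoint, so $\|\Gamma\|\le C\rho_N^2/h$. Since $\sum_i\|\phi_ig_1\|^2$ tends to a positive multiple of $\|g_1\|^2$, we also have $E\operatorname{tr}\Gamma\ge c\rho_N^2$. Conditioning on the data gives

$$E\operatorname{dist}(wg_1,\widehat W)^2\ge E\{\operatorname{tr}\Gamma-\bar L\|\Gamma\|\}\ge\rho_N^2(c-C\bar L/h).$$

As $\|wg_1\|\le C$ and $h\to\infty$, the theorem follows. □

PROOF OF PROPOSITION 3. (i) By Theorem 2(ii), with probability tending to one we have $\widehat L=L$. There is then a random orthonormal basis $g$ of $V$ with $\|\widehat g-g\|=O_P(\rho_N)$. Each $\widehat g_r$ equals $\widehat GH$ for some $|H|\le2/\gamma$, so both bases are uniformly bounded by (A.3).

The operator $\Sigma\mapsto\widehat g^\top\Sigma\widehat g$ is thus within $O_P(\rho_N)$ of $\Sigma\mapsto g^\top\Sigma g$. The latter is injective on symmetric matrices, and its singular values do not depend on the orthonormal basis. Moreover, $\kappa_2-\sigma^2=g^\top\Sigma_0g$, where $\Sigma_0$ is the covariance matrix of the coefficients in this basis, and $\|\widehat\kappa_2-\kappa_2\|=O_P(\rho_N)$. Therefore $|\widehat\Sigma-\Sigma_0|=O_P(\rho_N)$, which gives (i).

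(ii) Choose a symmetric $A\ne0$ with $g^\top Ag=0$. Add to $\theta_j$ an independent centered normal vector with covariance $I$ or $I+\eta A$, for small $\eta>0$. The odd cumulants are unchanged, and the two resulting models are equivalent. □

PROOF OF THEOREM 4. (i) In this part all rings are complexified. Take finitely many admissible models equivalent to the given one, and let $W$ be the sum of $U$ and their spaces. The ring $R=R(U)$ contains $t$ and all $\kappa_st^s$, $s=3,5,\dots$. For any one of the models, with odd error cumulants $c_s^*$,

$$K_s^*(tg^*)=\kappa_st^s-c_s^*t^s\in R. \tag{A.6}$$

By (F1) the components of $tg^*$ are integral over $R$. Hence $R(W)$ is finite over $R$.

Let $\chi:R(W)\to\mathbb C$ be a homomorphism. By (A.6), its restriction to $R$ determines all $K_s^*(\chi(tg^*))$. By injectivity it determines $\chi(tg^*)$, and hence $\chi$. Now (F3) shows that $R(W)$ embeds in $\overline R$ as an $R$-algebra.

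By (F2) there is a nonzerodivisor $y\in R$ with $y\overline R\subset R$. Let $e$ be its degree in $t$. The map $f\mapsto yft$ embeds $W$ in the part of $R$ of degree at most $e+1$. This bounds $\dim W$ independently of the models chosen, and the first assertion follows.

If $R$ is integrally closed, then $R(W)=R$ and $W=U$. When no nonzero polynomial vanishes on $g(J)$, $R$ is a polynomial ring. In the other two cases it is isomorphic to the ring generated by all binary forms of degree $p$ or $2p$. These are rings of invariants of a cyclic group acting on a polynomial ring, and so they are integrally closed.

(ii) Let $d=1$ and $L=2$. Choose $F$ and $P$ as in Lemma 1, with $(P_s)$ satisfying (2.2). For $1\le\lambda\le2$ put

$$\Phi_\lambda(u)=(u_1^2+\lambda u_2^2)\,u,\qquad g^\lambda(x)=(1+\lambda x^2)^{-1/3}(1,x)^\top.$$

Apply Lemma 1 to $F\circ\Phi_\lambda$ and $P\circ\Phi_\lambda$. By compactness one small $\eta$ serves for all $\lambda$. We also take it so small that the law belonging to $(F,P)$, with cumulant forms $K_s$, is regular.

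The cumulant form of order $3s$ of the new law is a nonzero multiple of $K_s\circ\Phi_\lambda$. The map $\Phi_\lambda$ is injective on $\mathbb R^2$ and has a nonsingular derivative off the origin. By Proposition 1(i), each new law has the properties required in (ii).

Finally, $\Phi_\lambda(\tau g^\lambda(x))=\tau^3(1,x)^\top$ does not depend on $\lambda$. With normal errors of variance $C-|g^\lambda(x)|^2$, formula (A.2) shows that all these models are equivalent. The functions $(1+\lambda x^2)^{-1/3}$ are linearly independent, as their Taylor coefficients $\binom{-1/3}{i}\lambda^i$ show. No finite-dimensional space contains them all. □

## REFERENCES

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

Basu, S. and Bresler, Y. (2000). Uniqueness of tomography with unknown view angles. *IEEE Trans. Image Process.* **9** 1094–1106.

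Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *Ann. Statist.* **20** 1970–1984.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Process.* **36** 287–314.

Descary, M.-H. and Panaretos, V. M. (2019). Recovering covariance from functional fragments. *Biometrika* **106** 145–160.

Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, New York.

Gaillac, C. and Gautier, E. (2021). Nonparametric classes for identification in random coefficients models when regressors have limited variation. arXiv:2105.11720.

Goncharov, A. B. (1988). Methods of integral geometry and recovering a function with compact support from its projections in unknown directions. *Acta Appl. Math.* **11** 213–222.

Hall, P., Müller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. *Ann. Statist.* **34** 1493–1517.

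Hoderlein, S., Klemelä, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* **26** 804–837.

Kneip, A. (1994). Nonparametric estimation of common regressors for similar curve data. *Ann. Statist.* **22** 1386–1427.

Lamberg, L. and Ylinen, L. (2007). Two-dimensional tomography with unknown view angles. *Inverse Probl. Imaging* **1** 623–642.

Lewbel, A. and Pendakur, K. (2017). Unobserved preference heterogeneity in demand using generalized random coefficients. *J. Polit. Econ.* **125** 1100–1148.

Ratliff, L. J., Jr. and Rush, D. E. (1978). Two notes on reductions of ideals. *Indiana Univ. Math. J.* **27** 929–934.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* **18** 375–389.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables. *Israel J. Math.* **8** 273–303.

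Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* **100** 577–590.
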